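# Deconvolution of the Fréchet Mean on Spaces of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the Fréchet mean of a population of positive definite $m\times m$ matrices, $m\ge2$ fixed, can be estimated from $n$ observations blurred by isotropic errors of known law. For real matrices and Gaussian errors with time parameter $t$, the minimax squared risk over populations with bounded second moment is $\exp\{-(2\pi+o(1))\sqrt{t^{-1}\log n}\}$. No polynomial rate is attainable even for populations with bounded support. For errors with an exponential moment and a zero-free, regularly decaying transform, we find the threshold at which the parametric rate is lost and the logarithmic asymptotics of the risk beyond it. For complex Hermitian matrices, by contrast, the rate is parametric for every isotropic error with finite second moment. These results rest on an explicit expansion of the squared Riemannian distance in zonal spherical functions.

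**Key words:** Deconvolution; diffusion tensor imaging; Fréchet mean; heat kernel; minimax risk; zonal spherical function.

## 1 Introduction

Diffusion tensor imaging produces samples from $\mathcal P_m$, the space of $m\times m$ positive definite matrices. A standard summary of such a sample is its Fréchet mean for the affine-invariant metric (Fletcher and Joshi [8]). The tensors are measured with error, and the mean of scientific interest is that of the true tensors.

Kim and Richards [14] treated this error as a convolution on $\mathcal P_m$ and estimated the density of the true tensors by Helgason-Fourier inversion. Haff, *et al.* [10] obtained the minimax rate for Wishart errors, and Huckemann, *et al.* [13] studied the hyperbolic plane. These papers concern the whole density. In Euclidean space the mean needs no such theory, since subtracting the mean of the error gives a root-$n$ estimator.

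In this paper, we ask whether the mean is equally easy to recover on $\mathcal P_m$. It is for complex matrices, but for real matrices Gaussian errors rule out every polynomial rate.

The closest earlier work concerns Wishart errors. Zhuang and Walden [20] and Chevallier [4] studied Fréchet means when all observations share one covariance matrix. Bouchard, *et al.* [2] allowed different covariance matrices and minimized a corrected squared distance due to Couillet, *et al.* [5]. That correction is consistent when the dimension and the degrees of freedom grow together. We know of no minimax results for a fixed error law and a nonparametric population. Correcting an estimating equation for measurement error is an old idea (Stefanski [16]), and Euclidean rates for smooth linear functionals are given by Butucea and Comte [3].

Our main tool is an expansion of $\operatorname{tr}x^z$ for complex $z$. For positive integers $z$, the expansion in zonal polynomials is classical (Hanlon, *et al.* [11]), and it underlies Ha's [9] correlation functions for the Calogero-Sutherland model. Passing from such series to integrals is in the spirit of Ding, *et al.* [6] and Neretin [15]. We have not found the resulting formula in the literature.

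Section 2 fixes notation and collects the harmonic analysis. Section 3 states the expansion, defines the estimator and gives the rates, with the Gaussian and Wishart distributions as examples. Section 4 contains the proofs.

## 2 Preliminaries

Fix $m\ge2$. Let $K=\mathrm O(m)$, with Haar probability measure $dk$. Write $|x|$ for the determinant and $d_*x=|x|^{-(m+1)/2}\prod_{a\le b}dx_{ab}$ for the invariant measure. The Riemannian metric is $\operatorname{tr}(x^{-1}dx)^2$, and $\Delta\le0$ is its Laplacian. With $x_p=p^{-1/2}xp^{-1/2}$, the distance is
$$d(x,p)=d(x_p),\qquad d(x)^2=\operatorname{tr}(\log x)^2 .$$
Constants $c,C>0$ may depend on $m$, on the radius $R$ below and on the error law. As usual, $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants, and $a_n\sim b_n$ that it tends to one.

The *Fréchet mean* $\mu$ of a random matrix $X$ minimizes $F(p)=\frac12\mathbb E\,d(X,p)^2$; see Sturm [17]. We have $\nabla F(I)=-\mathbb E\log X$, and the standard Hessian comparison gives $1\le\operatorname{Hess}F(p)\le1+\mathbb E\,d(X,p)$. Hence, if $\mathbb E\,d(X)^2\le R^2$, then $\mu$ lies in $\mathbb B=\{p:d(p)\le R\}$ and
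$$d(p,\mu)\le\|\nabla F(p)\|\le(1+2R)\,d(p,\mu),\qquad p\in\mathbb B.\tag{1}$$

Let $x_{[j]}$ be the leading $j\times j$ block of $x$, and define $v(x)\in\mathbb R^m$ by $v_j(x)=\log(|x_{[j]}|/|x_{[j-1]}|)$. The map $v$ is Lipschitz, and $v(U'xU)=v(x)+v(U'U)$ for invertible upper triangular $U$. For a function $G$ on $\mathbb R^m$, put
$$G^\sharp(x)=\int_KG(v(k'xk))\,dk .$$

Let $\rho_j=(m+1-2j)/4$, and let $\langle\cdot,\cdot\rangle$ be the standard bilinear form. The *zonal spherical function* with parameter $r\in\mathbb C^m$ is $\varphi_r=(e^{\langle r-\rho,\cdot\rangle})^\sharp$. It is symmetric in $r$, and
$$\Delta\varphi_r=-\Lambda(r)\varphi_r,\qquad \Lambda(r)=\langle\rho,\rho\rangle-\langle r,r\rangle .$$
Let $\mathcal T$ be the set of $r$ whose real part lies in the convex hull of the permutations of $\rho$, and let $\mathcal T_\eta$ be its $\eta$-neighborhood. On $\mathcal T$ we have $|\varphi_r|\le\varphi_{\operatorname{Re}r}\le1$. These facts are in Helgason [12], Chapter IV.

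The error $\varepsilon$ is independent of $X$ and *isotropic*, meaning that $k'\varepsilon k$ has the law of $\varepsilon$ for all $k\in K$. We observe independent copies $Y_1,\dots,Y_n$ of
$$Y=X^{1/2}\varepsilon X^{1/2}.$$
The law of $Y$ is the convolution on which the estimator of [14] is based. (The factors are printed in the opposite order there; ours is the order of [10].) Put $Z=v(\varepsilon)$ and
$$\widehat f(r)=\mathbb E\,\varphi_r(\varepsilon)=\mathbb E\,e^{\langle r-\rho,Z\rangle}.$$

We use two identities, valid whenever the integrals converge absolutely:
$$\mathbb E[G^\sharp(Y_p)\mid X]=\big(\mathbb E\,G(\cdot+Z)\big)^\sharp(X_p),\tag{2}$$
$$G^\sharp(x_p)=\int_KG\big(v(k'xk)-v(k'pk)\big)\,e^{-2\langle\rho,v(k'pk)\rangle}\,dk .\tag{3}$$
For (2), factor $X^{1/2}p^{-1/2}k=k_1U$ with $k_1\in K$ and $U$ upper triangular. Then $v(k'Y_pk)=v(k'X_pk)+v(k_1'\varepsilon k_1)$. For (3), factor $p^{1/2}k=k_1U$ and change variables from $k_1$ to $k$. The exponential is the Jacobian ([12], Chapter I, §5).

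For $K$-invariant $\psi$, let $\widehat\psi(r)=\int\psi\varphi_r\,d_*x$. For symmetric $H$ with $\operatorname{tr}H^2=1$, let
$$\mathcal X_H\psi(x)=\tfrac{d}{ds}\psi(e^{-sH/2}xe^{-sH/2})\big|_{s=0}.$$
Fix a probability density $w=c\,\varphi_0^2\,(1+d)^{-M}$, with $M$ so large that $\int d^2w\,d_*x<\infty$. The function $\log w$ is Lipschitz.

We need the following consequence of the theorem of Trombi and Varadarajan [18] (see also Anker [1]). Given $\eta>0$, there is an $L$ such that every symmetric, rapidly decreasing holomorphic function $\widehat\psi$ on $\mathcal T_\eta$ is the transform of a smooth $\psi$ in the $L^1$ Schwartz space, and
$$|\psi|+|\mathcal X_H\psi|\le C\,[\widehat\psi]\,w,\qquad[\widehat\psi]=\sup_{\mathcal T_\eta}(1+\|r\|)^L|\widehat\psi(r)|.\tag{4}$$
The cited theorem concerns matrices of determinant one and involves derivatives of $\widehat\psi$ on $\mathcal T$. Cauchy's estimate bounds these derivatives, and an ordinary Fourier transform handles the variable $\log|x|$.

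## 3 Deconvolution of the Fréchet mean

Let $e_1,\dots,e_m$ be the standard basis. For $1\le j<m$, define
$$r^j(y_1,y_2)=\rho+(y_1-\tfrac14)e_j+(y_2+\tfrac14)e_{j+1},\qquad r^j_\xi=r^j(i\xi,-i\xi).$$
The real part of $r^j_\xi$ is the midpoint of an edge of the convex hull above. Thus $r^j_\xi\in\mathcal T$ and $\Lambda(r^j_\xi)=2\xi^2+\frac18$. Since the conjugate of $r^j_\xi$ is a permutation of it, $\varphi_{r^j_\xi}$ and $\widehat f(r^j_\xi)$ are real. Put
$$a_j=\frac{2^{m-3}}{(j-1)!\,(m-j-1)!},\qquad\Omega_j(y)=\frac{\Gamma(\frac14+\frac j2-y)\,\Gamma(\frac14+\frac{m-j}2+y)}{y^2-\frac1{16}},$$
$$A_l(z)=\cos(\pi z)\,\frac{\Gamma(\frac l2-z)\,\Gamma(\frac{m+1-l}2+z)}{\Gamma(\frac l2)\,\Gamma(\frac{m+1-l}2)},\qquad1\le l\le m,$$
$$I_j(z,x)=\int_0^\infty\Omega_j(\tfrac z2+i\xi)\,\Omega_j(\tfrac z2-i\xi)\,\varphi_{r^j(z/2+i\xi,\,z/2-i\xi)}(x)\,\xi\tanh(2\pi\xi)\,d\xi .$$

**Theorem 1.** *For $x\in\mathcal P_m$ and $|\operatorname{Re}z|<\frac12$,*
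$$\operatorname{tr}x^z=\sum_{l=1}^mA_l(z)\,\varphi_{\rho+ze_l}(x)+\frac{z\sin\pi z}{\pi^2}\sum_{j=1}^{m-1}a_jI_j(z,x).\tag{5}$$
*Consequently,*
$$d(x)^2=q^\sharp(x)+\sum_{j=1}^{m-1}\int_0^\infty\omega_j(\xi)\,\varphi_{r^j_\xi}(x)\,d\xi,\tag{6}$$
*where*
$$q(v)=\sum_{l=1}^m\big(v_l^2+2A_l'(0)v_l+A_l''(0)\big),\qquad\omega_j(\xi)=\frac{2a_j}{\pi}\,|\Omega_j(i\xi)|^2\,\xi\tanh(2\pi\xi).$$

Each weight $\omega_j$ is positive on $(0,\infty)$, and Stirling's formula gives
$$\omega_j(\xi)\asymp\xi^{m-4}e^{-2\pi\xi},\qquad\xi\to\infty.\tag{7}$$

The polynomial term in (6) can be deconvolved as in Euclidean space. If $\mathbb E\,d(\varepsilon)^2<\infty$, then $q_\varepsilon(v)=q(v-\mathbb EZ)-\mathbb E\|Z-\mathbb EZ\|^2$ satisfies $\mathbb E\,q_\varepsilon(v+Z)=q(v)$. For the integral term we divide by $\widehat f$ and introduce a cut-off $T\le\infty$:
$$D_T=q_\varepsilon^\sharp+\sum_j\int_0^T\frac{\omega_j(\xi)}{\widehat f(r^j_\xi)}\,\varphi_{r^j_\xi}\,d\xi .$$
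Given a corrected squared distance $D$, such as $D_T$, our estimator $\widehat\mu$ is a measurable minimizer over $\mathbb B$ of $\|\nabla\widehat F\|$, where
$$\widehat F(p)=\frac1{2n}\sum_{i=1}^nD\big((Y_i)_p\big).$$

Fix $R>0$. Let $\mathcal F_R$ be the class of laws with $\mathbb E\,d(X)^2\le R^2$, and $\mathcal B_R$ the class of laws supported in $\mathbb B$. For either class $\mathcal F$, write
$$\mathcal R_n(\mathcal F)=\inf_{\widetilde\mu}\sup_{\mathcal F}\mathbb E\,d(\widetilde\mu,\mu)^2,$$
where the infimum is over all estimators.

We call the error *regular of type $(\beta,\gamma)$*, where $1\le\beta\le2$ and $\gamma>0$, if the following hold:

1. $\mathbb E\,e^{a\,d(\varepsilon)}<\infty$ for some $a>0$, so that $\widehat f$ is bounded and holomorphic on some $\mathcal T_\eta$.
2. $\widehat f(r^j_\xi)\ne0$ for all $j$ and all real $\xi$.
3. $-\log|\widehat f(r)|\sim\gamma\xi^\beta$ whenever $\xi\to\infty$, $r\in\mathcal T_\eta$ and $\operatorname{Im}r=\xi(e_1-e_2)+o(\xi)$.

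**Theorem 2.** (a) *Suppose that $\mathbb E\,d(\varepsilon)^2<\infty$ and that, for some $b<2\pi$, $|\widehat f(r^j_\xi)|\ge ce^{-b\xi}$ for all $j$ and $\xi\ge0$. Then $\mathcal R_n(\mathcal F_R)\asymp n^{-1}$.*

(b) *Suppose that the error is regular of type $(\beta,\gamma)$, with $\beta>1$, or with $\beta=1$ and $\gamma\ge2\pi$. Then*
$$\log\mathcal R_n(\mathcal F_R)\sim-4\pi\Big(\frac{\log n}{2\gamma}\Big)^{1/\beta}.$$

Regular errors with $\beta=1$ and $\gamma<2\pi$ fall under (a), so the threshold is $\gamma=2\pi$. We do not determine the lower-order factors in (b).

The Gaussian, or heat kernel, error has $\widehat f=e^{-t\Lambda}$ with $t>0$. It is regular of type $(2,2t)$.

**Theorem 3.** *For the Gaussian error,*
$$\log\mathcal R_n(\mathcal F_R)\sim-2\pi\sqrt{\frac{\log n}{t}},\qquad-\log\mathcal R_n(\mathcal B_R)\asymp\frac{\log n}{\log\log n}.$$

Thus no polynomial rate is possible, however small $t$ and $R$ may be.

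For the Wishart distribution $W_m(N,I)$ with $N>m-1$, the Bartlett decomposition gives
$$\widehat f(r)=\prod_{l=1}^m2^{r_l}\,\frac{\Gamma(\frac N2-\frac{m-1}4+r_l)}{\Gamma(\frac N2-\frac{m-1}4+\rho_l)}.$$
By Stirling's formula, this error is regular of type $(1,\pi)$. Its $h$-fold convolution, which describes $h$ successive rounds of Wishart sampling, is regular of type $(1,h\pi)$.

**Corollary 1.** *For this $h$-fold convolution, $\mathcal R_n(\mathcal F_R)\asymp n^{-1}$ if $h=1$, and $\mathcal R_n(\mathcal F_R)=n^{-2/h+o(1)}$ if $h\ge2$.*

Finally, consider positive definite Hermitian matrices, with $K=\mathrm U(m)$ and the same definitions of $d$, $v$ and $Y$. The integral term in (6) then disappears.

**Theorem 4.** *In the Hermitian case, $d^2=q^\sharp$ with*
$$q(v)=\|v\|^2+2\sum_{a\ne b}\frac{v_a}{b-a}.$$
*For every unitarily invariant error with $\mathbb E\,d(\varepsilon)^2<\infty$, we have $\mathcal R_n(\mathcal F_R)\asymp\mathcal R_n(\mathcal B_R)\asymp n^{-1}$.*

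## 4 Proofs

### 4.1 Proof of Theorem 1

We expand $\log|I+x|$ in zonal polynomials, sum the series using functions of $2\times2$ matrices, and take a Mellin transform.

*Step 1: the series.* For a partition $\lambda$, put $(a)_\lambda=\prod_l(a-\frac{l-1}2)_{\lambda_l}$, and let $V(r)=\prod_{a<b}(r_a-r_b)$. The binomial formula ([7], §XII.1), with the dimensions given by Weyl's formula, states that for $0<x<I$,
$$|I+x|^{-a}=\sum_\lambda(-1)^{|\lambda|}\frac{V(\lambda+\rho)}{V(\rho)}\,\frac{(a)_\lambda}{(\frac{m+1}2)_\lambda}\,\varphi_{\lambda+\rho}(x).\tag{8}$$
The series converges absolutely and locally uniformly in $a$. Differentiating at $a=0$ gives $\log|I+x|=\sum c_\lambda\varphi_{\lambda+\rho}(x)$. If $\lambda_3\ge2$, then $(a)_\lambda$ has at least a double zero at $a=0$, so $c_\lambda=0$. Two kinds of partitions remain.

For a single row $\lambda=(\ell)$, we have $V(\lambda+\rho)/V(\rho)=(m)_{2\ell}/(2\ell)!$. Hence $c_{(\ell)}=(-1)^{\ell-1}A_1(\ell)/\ell$, where by the reflection formula
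$$A_1(z)=\frac{\sqrt\pi\,\Gamma(\frac m2+z)}{\Gamma(\frac m2)\,\Gamma(\frac12+z)}.$$

Otherwise $\lambda=(1^{j+1})+\nu$, with $1\le j<m$ and $\nu=(\nu_1,\nu_2)$ a partition. Put
$$y=\nu+\big(\tfrac{2j+3}4,\tfrac{2j+1}4\big),\qquad\Pi(y)=(y_1^2-\tfrac1{16})(y_2^2-\tfrac1{16}).$$
Then $\lambda+\rho$ is an even permutation of $r^j(y)$. Up to factors independent of $\nu$,
$$V(\lambda+\rho)\propto\frac{y_1-y_2}{\Pi(y)}\prod_{l=1}^m\Big(\nu_1+\frac{l+1}2\Big)\Big(\nu_2+\frac l2\Big)\propto\frac{y_1-y_2}{\Pi(y)}\,\frac{(\frac m2+1)_\nu\,(\frac{m+3}2)_\nu}{(1)_\nu\,(\frac32)_\nu}.$$
Since $(a)_\lambda=(a)_{(1^{j+1})}(a+1)_\nu$, it follows that
$$c_\lambda=\kappa_j\,(-1)^{|\nu|}\,\frac{2(y_1-y_2)}{\Pi(y)}\,\frac{(\frac m2+1)_\nu}{(\frac32)_\nu}.\tag{9}$$
At $\nu=0$, formula (8) gives $c_\lambda=\frac2{(j+1)(j+2)}\binom m{j+1}$, while $\Pi(y)=j(j+1)^2(j+2)/16$. Therefore $\kappa_j=2^{-m}m!\,a_j$.

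*Step 2: summation.* Let $\Phi_y$ denote the spherical functions on $\mathcal P_2$. Let $S_j(x)$ be the leading $2\times2$ block of the Schur complement of $x_{[j-1]}$ in $x$. Averaging first over rotations of coordinates $j,j+1$ shows that
$$\varphi_{r^j(y)}(x)=\int_K\Phi_y(S_j(k'xk))\,dk.\tag{10}$$
For functions on $\mathcal P_2$, define
$$J_a\Phi(S)=\frac1\pi\int_{0<b<I}\Phi(S^{1/2}bS^{1/2})\,|b|^a\,|I-b|^{-1/2}\,d_*b,\qquad J=J_0J_{1/2}.$$
By the matrix beta integral ([7], §VII.1), $J_a$ multiplies $\Phi_y$ by $\prod_l(y_l+a-\frac14)^{-1}$. Hence
$$J\Phi_y=\Phi_y/\Pi(y),\qquad\operatorname{Re}y_1,\operatorname{Re}y_2>\tfrac14.\tag{11}$$

Let $B_j(S)=|S|^{(j+1)/2}|I+S|^{-m/2-1}$. By (8) for $2\times2$ matrices, the coefficient of $\Phi_y$ in $B_j$ is $\Pi(y)c_\lambda/\kappa_j$, with $c_\lambda$ as in (9). Also define
$$g(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=3/4}\frac{\pi A_1(z)}{z\sin\pi z}\,s^z\,dz .$$
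This function is holomorphic for $|\arg s|<\pi$. Closing the contour to the right gives $g(s)=\sum_\ell c_{(\ell)}s^\ell$ for $0<s<1$. By (10) and (11), for $0<x<I$,
$$\log|I+x|=\int_K\Big[g\big((k'xk)_{11}\big)+\sum_j\kappa_j\,(JB_j)\big(S_j(k'xk)\big)\Big]dk.\tag{12}$$
For $\operatorname{Re}s>0$, the function $B_j(sS)$ is holomorphic in $s$ and bounded in modulus by $|s|^{j+1}|S|^{(j+1)/2}$, on which $J$ converges. Both sides of (12) are therefore analytic along rays, and (12) holds on all of $\mathcal P_m$.

*Step 3: the Mellin transform.* Let $\frac12<z<1$. Replace $x$ by $sx$ in (12) and integrate against $s^{-z-1}ds$. The left side becomes $\pi\operatorname{tr}x^z/(z\sin\pi z)$, and the $g$ term becomes $\pi A_1(z)\varphi_{\rho+ze_1}(x)/(z\sin\pi z)$. By positivity, $B_j$ is replaced by
$$\widetilde B_j(S)=\int_0^\infty B_j(sS)\,s^{-z-1}\,ds,$$
which is homogeneous of degree $z$.

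If $S$ has eigenvalues $se^{\pm\theta}$, then $d_*S=4\pi\sinh\theta\,d\theta\,ds/s$ for invariant integrands. For $y=(\frac z2+i\xi,\frac z2-i\xi)$ we have $\Phi_y(S)=s^zP_{-1/2+2i\xi}(\cosh\theta)$, where $P$ is the Legendre function. The beta integral of the second kind gives
$$\int B_j\,\Phi_{-y}\,d_*S=\frac{\pi\,\Pi(y)\,\Omega_j(y_1)\,\Omega_j(y_2)}{\sqrt\pi\,\Gamma(\frac m2+1)\,\Gamma(\frac{m+1}2)}=\frac{2^m}{m!}\,\Pi(y)\,\Omega_j(y_1)\,\Omega_j(y_2).$$
This is $4\pi$ times the Mehler-Fock transform, at $2\xi$, of the restriction of $\widetilde B_j$ to $|S|=1$. That restriction is continuous and integrable, and its transform decays exponentially. Mehler-Fock inversion therefore yields
$$\widetilde B_j(S)=\frac{2^m}{\pi\,m!}\int_0^\infty\Pi(y)\,\Omega_j(y_1)\,\Omega_j(y_2)\,\Phi_y(S)\,\xi\tanh(2\pi\xi)\,d\xi .$$
Since $|\Phi_y|\le\Phi_{(z/2,z/2)}$ and $z/2>\frac14$, we may apply (11) under the integral. Then (10) gives
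$$\operatorname{tr}x^z=A_1(z)\,\varphi_{\rho+ze_1}(x)+\frac{z\sin\pi z}{\pi^2}\sum_ja_jI_j(z,x).\tag{13}$$
By analyticity, this holds for $\frac12<\operatorname{Re}z<1$.

*Step 4: continuation.* Write $I_j=\frac1{2i}\int_{i\mathbb R}E(\zeta)\,d\zeta$, with the even function
$$E(\zeta)=-\zeta\tan(2\pi\zeta)\,\Omega_j(\tfrac z2+\zeta)\,\Omega_j(\tfrac z2-\zeta)\,\varphi_{r^j(z/2+\zeta,\,z/2-\zeta)}(x).$$
The only pole of $\Omega_j$ in $-\frac14<\operatorname{Re}y<\frac34$ is $y=\frac14$. Continue (13) across $\operatorname{Re}z=\frac12$ at a nonreal point. The two poles $\zeta=\pm(\frac14-\frac z2)$ cross the contour, and together they add to $I_j$ the term
$$2\pi\operatorname*{Res}_{\zeta=1/4-z/2}E=2\pi\,\Gamma(\tfrac j2)\,\Gamma(\tfrac{m-j+1}2)\,\Gamma(\tfrac{j+1}2-z)\,\Gamma(\tfrac{m-j}2+z)\,\frac{\cot\pi z}z\,\varphi_{\rho+ze_{j+1}}(x).$$
Multiplying by $a_jz\sin(\pi z)/\pi^2$ and using the duplication formula gives $A_{j+1}(z)\varphi_{\rho+ze_{j+1}}(x)$. This proves (5). Since $\varphi_{\rho+ze_l}=(e^{zv_l})^\sharp$ and $A_l(0)=1$, differentiating twice at $z=0$ gives (6). ∎

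### 4.2 Upper bounds in Theorems 2 and 3

By (1) and the definition of $\widehat\mu$,
$$d(\widehat\mu,\mu)\le\|\nabla F(\widehat\mu)\|\le2\sup_{\mathbb B}\|\nabla(\widehat F-F)\|.$$
Apply the Sobolev embedding on $\mathbb B$ to $\nabla(\widehat F-\mathbb E\widehat F)$. With $L_0=\dim\mathcal P_m+1$, we obtain
$$\mathbb E\,d(\widehat\mu,\mu)^2\le C\sup_{p\in\mathbb B}\Big\{\frac1n\sum_{l=1}^{L_0}\mathbb E\|\nabla_p^lD(Y_p)\|^2+\big\|\nabla_p\mathbb E[D(Y_p)-d(X,p)^2]\big\|^2\Big\}.\tag{14}$$

**Lemma 1.** *For $p\in\mathbb B$, $y\in\mathcal P_m$, $r\in\mathcal T$ and $1\le l\le L_0$,*
$$\|\nabla_p^l\varphi_r(y_p)\|\le C(1+\|r\|)^l,\qquad\|\nabla_p^lq_\varepsilon^\sharp(y_p)\|\le C(1+d(y)).$$

*Proof.* The first bound follows by differentiating (3) and using $\varphi_{\operatorname{Re}r}(y)\le1$.

For the second, let $u_1\ge\dots\ge u_m$ be the logarithms of the eigenvalues of $y$. If $y=\operatorname{diag}(e^{u_l})$, the Cauchy-Binet formula gives
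$$|k_{[j]}|^2\le e^{-u_1-\dots-u_j}\,|(k'yk)_{[j]}|\le1 .$$
The function $\log|k_{[j]}|^2$ is square integrable on $K$. By invariance of $dk$, it follows that $\int_K\|v(k'yk)-u\|^2dk\le C$ for every $y$.

The weight in (3) integrates to one, so we may subtract $q_\varepsilon(u)$ from $G=q_\varepsilon$ before differentiating. The differentiated integrand is then at most $C(1+\|u\|)(1+\|v(k'yk)-u\|^2)$. ∎

By (2) and (6),
$$\mathbb E[D_T(Y_p)\mid X]=d(X,p)^2-\sum_j\int_T^\infty\omega_j(\xi)\,\varphi_{r^j_\xi}(X_p)\,d\xi .$$
Also $d(Y)\le d(X)+d(\varepsilon)$. Hence (14) and Lemma 1 bound the risk, uniformly over $\mathcal F_R$, by
$$\frac Cn\Big(1+\sum_j\int_0^T\frac{\omega_j(\xi)(1+\xi)^{L_0}}{|\widehat f(r^j_\xi)|}\,d\xi\Big)^2+C\Big(\sum_j\int_T^\infty\omega_j(\xi)(1+\xi)\,d\xi\Big)^2 .$$
In case (a), take $T=\infty$ and use (7).

In case (b), let $\gamma'>\gamma$. By regularity and the symmetry of $\widehat f$, we have $|\widehat f(r^j_\xi)|^{-1}\le Ce^{\gamma'\xi^\beta}$. For large $T$, the convex function $\gamma'\xi^\beta-2\pi\xi$ attains its maximum over $[0,T]$ at $T$. Taking $T=(\log n/2\gamma')^{1/\beta}$ bounds the risk by $CT^Ce^{-4\pi T}$. Now let $\gamma'\downarrow\gamma$.

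It remains to treat Gaussian errors on $\mathcal B_R$. By (6) and (7), $d^2=G^\sharp$ for the real analytic function
$$G(v)=q(v)+\sum_je^{-(v_j-v_{j+1})/4}\int_0^\infty\omega_j(\xi)\cos\big(\xi(v_j-v_{j+1})\big)\,d\xi .$$
Fix a cube containing $v(k'xk)-v(k'pk)$ for all $k\in K$ and $x,p\in\mathbb B$. Truncated Chebyshev series give polynomials $G_\ell$ of degree at most $\ell$, with coefficients bounded by $C^\ell$, such that $\|G-G_\ell\|_{C^1}\le Ce^{-c\ell}$ on this cube.

The form of $\widehat f$ shows that $Z$ is normal with mean $2t\rho$ and covariance $2tI$. As in [16], the polynomial
$$\widetilde G_\ell(v)=\mathbb E\,G_\ell\big(v-\mathbb EZ+i(Z-\mathbb EZ)\big)$$
satisfies $\mathbb E\,\widetilde G_\ell(v+Z)=G_\ell(v)$. Take $D=\widetilde G_\ell^\sharp$. For each $k$, the vector $v(k'Yk)$ is distributed as $v(k'Xk)+Z$. So (2), (3) and the Gaussian moment bounds show that (14) is at most $(C\ell)^\ell/n+Ce^{-c\ell}$. Choose $\ell=\lfloor\log n/(2\log\log n)\rfloor$. ∎

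### 4.3 Lower bounds in Theorems 2 and 3

Let $P_0,P_1$ be laws in the class, and let $Q_0,Q_1$ be the corresponding laws of $Y$. If $\chi^2(Q_1,Q_0)\le C/n$, or if $\|Q_1-Q_0\|_{\rm TV}=o(1/n)$, then the minimax risk is at least $c\,d(\mu(P_0),\mu(P_1))^2$ ([19], Chapter 2).

Two laws on $\{I,e^{R/\sqrt m}I\}$, giving $I$ the weights $\frac12$ and $\frac12+n^{-1/2}$, yield the bound $c/n$ for every error law. This completes Theorem 2(a).

The other bounds use perturbations $P_1=P_0+\delta\,\mathcal X_H\psi\,d_*x$, where $P_0$ is invariant under $K$ and under inversion. In particular, $\mu(P_0)=I$.

**Lemma 2.** *Let $\psi$ be real and $K$-invariant, and either in the $L^1$ Schwartz space or $C^2$ with compact support. Put*
$$\Theta(\psi)=q(\partial_r)(\Lambda\widehat\psi)(\rho)+\sum_j\int_0^\infty\omega_j(\xi)\,(2\xi^2+\tfrac18)\,\widehat\psi(r^j_\xi)\,d\xi .$$
*There is an $H$ such that $d(\mu(P_1),I)\ge c\,\delta\,|\Theta(\psi)|$ whenever $P_1\in\mathcal F_R$.*

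*Proof.* Let $F_\psi(p)=\frac12\int d(x,p)^2\psi(x)\,d_*x$. By invariance of the distance,
$$\tfrac12\int d(x,e^{s'H})^2\,\psi(e^{-sH/2}xe^{-sH/2})\,d_*x=F_\psi(e^{(s'-s)H}).$$
Differentiating in $s$ and $s'$ at zero gives
$$\int\operatorname{tr}(H\log x)\,\mathcal X_H\psi\,d_*x=\operatorname{Hess}F_\psi(I)(H,H).$$
Sum over an orthonormal basis of matrices $H$. Since $\Delta_pd(x,p)^2=\Delta_xd(x,p)^2$, the right sides add up to $\frac12\int d^2\,\Delta\psi\,d_*x$.

The transform of $\Delta\psi$ is $-\Lambda\widehat\psi$, and $q^\sharp=q(\partial_r)\varphi_r|_{r=\rho}$. So by (6) the sum equals $-\frac12\Theta(\psi)$. For one of the basis elements $H$, therefore, $\|\int\log x\,dP_1\|\ge c\,\delta|\Theta(\psi)|$. Now apply (1) at $p=I$. ∎

The error acts on densities by $\mathcal N\psi(y)=\mathbb E\,\psi(y^{1/2}\varepsilon^{-1}y^{1/2})$. This operator commutes with $\mathcal X_H$ and multiplies $\widehat\psi$ by $\widehat f$. Hence (4) gives
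$$|\mathcal N\mathcal X_H\psi|\le C\,[\widehat\psi\widehat f\,]\,w.\tag{15}$$
Since $\log w$ is Lipschitz, we also have $\mathcal Nw\ge cw$.

*Theorem 2(b).* Let $\gamma'<\gamma$, and let $\alpha$ range over the vectors $e_a-e_b$, $a\ne b$. By condition 3 and symmetry, there is a $\theta>0$ such that, for large $T$,
$$|\widehat f(r)|\le e^{-\gamma'T^\beta}\qquad\text{if } r\in\mathcal T_\eta\text{ and }\|\operatorname{Im}r-T\alpha\|\le\theta T .$$
Put $\tau=2\gamma/\theta^2$ and define the real function $\psi$ by
$$\widehat\psi(r)=\sum_\alpha\exp\big(\tau\langle r-iT\alpha,r-iT\alpha\rangle\big).$$
On $\mathcal T_\eta$, the term indexed by $\alpha$ has modulus at most $Ce^{-\tau\|\operatorname{Im}r-T\alpha\|^2}$. Since $\beta\le2$ and $\widehat f$ is bounded,
$$[\widehat\psi]\le CT^L,\qquad[\widehat\psi\widehat f\,]\le CT^Le^{-\gamma'T^\beta}.$$

Next we bound $\Theta(\psi)$ from below. At $r=r^j_\xi$, the real part of $r$ is orthogonal to $e_j-e_{j+1}$. The term with $\alpha=e_j-e_{j+1}$ is therefore the positive number
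$$\exp\{\tau\|\operatorname{Re}r\|^2-2\tau(\xi-T)^2\}.$$
For every other $\alpha$ and $\xi\ge0$,
$$\|\operatorname{Im}r-T\alpha\|^2\ge2\xi^2-2\xi T+2T^2\ge\tfrac32T^2 .$$
These other terms, and the derivatives at $\rho$, contribute $O(e^{-\tau T^2})$ to $\Theta(\psi)$. The weights $\omega_j$ are all positive, so (7) gives $\Theta(\psi)\ge ce^{-2\pi T}$ for large $T$.

Let $P_0$ put mass $1-a$ at $I$ and have density $aw$ elsewhere, where $a\in(0,1)$ is so small that $2a\int d^2w\,d_*x\le R^2$. Take $\delta=cT^{-L}$, with $c$ so small that $\delta|\mathcal X_H\psi|\le aw$, as (4) permits. Then $P_0,P_1\in\mathcal F_R$.

Since $Q_0\ge cw\,d_*x$, inequality (15) gives $\chi^2(Q_1,Q_0)\le Ce^{-2\gamma'T^\beta}$. With $T=(\log n/2\gamma')^{1/\beta}$, Lemma 2 yields
$$\mathcal R_n(\mathcal F_R)\ge cT^{-2L}e^{-4\pi T}.$$
Letting $\gamma'\uparrow\gamma$ proves Theorem 2(b). Corollary 1 and the first assertion of Theorem 3 follow.

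*Gaussian errors on $\mathcal B_R$.* Write $\operatorname{sinc}s=(\sin s)/s$. For large $\ell$, let
$$\widehat\psi(r)=\Lambda(r)^\ell\operatorname{sinc}^{4\ell}\Big(\frac R{8\ell}\sqrt{-\langle r,r\rangle}\Big).$$
As a function of $\sqrt{-\langle r,r\rangle}$, this is even and entire of exponential type $R/2$. By finite propagation speed for the wave equation, $\psi$ is supported in $\{d\le R/2\}$.

For real $\zeta$,
$$|\widehat\psi(i\zeta)|\le(\|\rho\|^2+\|\zeta\|^2)^\ell\min\{1,8\ell/(R\|\zeta\|)\}^{4\ell}.$$
The spherical inversion formula, whose Plancherel density grows polynomially, shows that $\psi$ is $C^2$ and $|\mathcal X_H\psi|\le(C\ell)^{2\ell}$.

On $\mathcal T_\eta$, the factor $\operatorname{sinc}^{4\ell}$ is bounded by $e^{R\|\operatorname{Re}r\|/2}$, and $|\widehat f(r)|\le Ce^{-t\|\operatorname{Im}r\|^2}$. Thus $[\widehat\psi\widehat f\,]\le(C\ell)^\ell$.

The first term of $\Theta(\psi)$ is zero, because $\Lambda^{\ell+1}$ vanishes at $\rho$ to order at least three. Moreover $\langle r^j_\xi,r^j_\xi\rangle$ is real, so $\widehat\psi(r^j_\xi)\ge0$. Keeping only the interval $\ell/R\le\xi\le\ell/R+1$ gives $\Theta(\psi)\ge(c\ell)^{2\ell}$.

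Let $P_0$ be uniform on $\mathbb B$, and take $\delta=(C_1\ell)^{-2\ell}$ with $C_1$ large. Then $P_1\in\mathcal B_R$. Lemma 2 and (15) give
$$d(\mu(P_1),I)\ge e^{-C\ell},\qquad\|Q_1-Q_0\|_{\rm TV}\le C^\ell\ell^{-\ell}.$$
With $\ell=\lceil2\log n/\log\log n\rceil$, the last bound is $o(1/n)$. This completes the proof of Theorem 3. ∎

### 4.4 Proof of Theorem 4

Let $\sigma=(m-1,\dots,1,0)$, and suppose that $x$ has distinct eigenvalues $x_1,\dots,x_m$. The Gelfand-Naimark formula ([12], Chapter IV, §5) states that
$$V(\lambda+\sigma)\,\big(e^{\langle\lambda,\cdot\rangle}\big)^\sharp(x)=V(\sigma)\,\frac{\det\big(x_a^{\lambda_b+\sigma_b}\big)}{V(x_1,\dots,x_m)}.$$
Apply $\sum_b\partial^2/\partial\lambda_b^2$ at $\lambda=0$. The right side gives $V(\sigma)\,d(x)^2$. Since $V$ is harmonic, the left side gives $V(\sigma)\,q^\sharp(x)$, with
$$q(v)=\|v\|^2+2\langle\nabla\log V(\sigma),v\rangle .$$
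This is the stated polynomial, and the identity extends to all $x$ by continuity.

Identity (2) holds unchanged, and (3) holds with $2\rho$ in place of $\rho$. The proofs of (1), (14) and the second bound in Lemma 1 also carry over. With $D=q_\varepsilon^\sharp$, the bias term in (14) is zero and the variance term is $O(1/n)$. The two-point example at the start of Section 4.3 gives the lower bound. ∎
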